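\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pos}{\mathrm{pos}}

\title{\bfseries Combinatorial Bandits with Relative Feedback\\ from an Unknown Choice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the gain from rank-ordered feedback in combinatorial bandits can be pushed. Under the multinomial logit model, Saha and Gopalan showed that seeing the top $m$ items of each played subset, instead of only its winner, divides the optimal regret by $m$. For every random utility model with a square-integrable noise density, we determine, up to universal constants, the optimal small-gap regret of a learner that does not know the noise law. The lower bound hides a better item by changing the noise law, and a single algorithm matches it for all laws. Two sharp consequences follow when there are many items. First, not knowing the noise can multiply the regret by $\Theta(m)$, and by no more. Second, the largest possible gain over winner feedback is $\Theta(m^4)$. For symmetric noise it is $\Theta(m^{5/2})$ if the law is known and $\Theta(m^2\ln m)$ if it is not, and a mixture of two centred Gaussians attains both.
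\end{abstract}

\section{Introduction}

In bandit learning with relative feedback, a learner offers a subset of $n$ items, pays for the weak items it includes, and learns only how the offered items compare. Offering pairs gives the dueling bandit \citep{Yue12}. \citet{SG19} allowed subsets of up to $k$ items, with the $m$ most preferred reported in order. Under the multinomial logit (MNL) model they showed that the worst-case regret for a given gap is of order $\frac nm\ln T$. A list of length $m$ is thus worth $m$ single winners. Their intuitive explanation is that the list holds about $m$ times as many bits, and they ask what happens under other choice models. Later work on random utility models found the same factor for best-item identification, with a matching lower bound for the worst noise law \citep{SG20}.

The bit count makes no reference to MNL, so it suggests that $m$ is the most one can gain. Leaving MNL also raises a second issue. A firm that runs tasting panels seldom knows the distribution of its tasters' errors, and may not be able to collect a gain that depends on that distribution. We therefore ask how large the gain can be, and how much of it survives when the model is unknown. Our contributions are the following.

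\textbf{(1).} For each noise law we prove a regret lower bound that applies to every algorithm that is consistent under all noise laws. One algorithm, told nothing about the noise, matches it for every law (Sec.~\ref{sec:regret}). The optimal regret is governed by a minimisation over the measures that dominate the law of the quantile at which two items nearly tie.

\textbf{(2).} We show that the largest price of not knowing the noise is a factor $\Theta(\min\{m,n/m\})$ (Sec.~\ref{sec:price}). There is a smooth symmetric law under which an informed learner improves the rate $n/m$ to $1+n/m^2$, while an uninformed learner cannot improve it at all.

\textbf{(3).} We find how far the factor $m$ can be improved (Sec.~\ref{sec:gain}). For large $n$, the limit is $m^4$ in general, $m^{5/2}$ for known symmetric noise, and $m^2\ln m$ for unknown symmetric noise.

The results concern the coefficient of $(\ln T)/\Delta$ in the regret, where first $T\to\infty$ and then the gap $\Delta\to0$. They hold for all $n,k,m$ with universal constants. Earlier work is discussed in Appendix~\ref{app:related}, and the remaining appendices contain complete proofs.

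\section{Preliminaries and Problem Statement}

\textbf{Notation.} Throughout, $n\ge k>m\ge1$, $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$. The letters $c,C$ stand for positive universal constants, and $\asymp$ hides only such constants. The norm $\|\cdot\|$ is Euclidean. For finite measures on $[0,1]$, $|\lambda|$ is the total mass, $\lambda\ge\nu$ means that $\lambda-\nu$ is nonnegative, and $\delta_w$ is the point mass at $w$. We identify a density with its measure.

\begin{defn}[Random utility model]
Let $\cF$ be the set of laws $F$ on $\R$ with a density $f\in L^2$, and write $\bar F=1-F$. An instance consists of $F\in\cF$ and a vector $\mu\in\R^n$ with a unique largest coordinate $a^*$. In every round item $i$ has utility $U_i=\mu_i+X_i$, where the $X_i$ are fresh independent draws from $F$.
\end{defn}

Gumbel noise gives MNL with parameters $\theta_i=e^{\mu_i}$, and Gaussian noise gives multinomial probit.

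\subsection{Feedback model}
In round $t$ the learner plays a nonempty set $S_t$ of $s\le k$ items. It observes the identities of the $\ell=m\wedge(s-1)$ items of $S_t$ with the largest utilities, in order. Winner feedback is the case $m=1$. The learner may know the horizon $T$.

\subsection{Decisions and regret}
Let $\Delta_i=\Pr(U_{a^*}>U_i)-\frac12$ for $i\ne a^*$, let $\Delta_{a^*}=0$, and put $\Delta_{\min}=\min_{i\ne a^*}\Delta_i$. The \emph{Winner-regret} is
\[
R_T=\sum_{t=1}^T r(S_t),\qquad r(S)=\frac1{|S|}\sum_{i\in S}\Delta_i .
\]
This is the form given in Remark~1 of \citet{SG19}. Under MNL with $\theta_{a^*}=1$ it is within constant factors of their main definition, since $\frac14(1-\theta_i)\le\Delta_i\le\frac12(1-\theta_i)$.

\begin{defn}[No-regret algorithms and regret coefficients]
An algorithm is \emph{No-regret} on a class of noise laws if $\E[R_T]=o(T^\alpha)$ for every $\alpha>0$ and every instance with noise in that class. The regret coefficient of an algorithm $\cA$ at $F$ is
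\[
\kappa(\cA,F)=\limsup_{\Delta\downarrow0}\ \Delta\sup_{\mu:\,\Delta_{\min}\ge\Delta}\ \limsup_{T\to\infty}\frac{\E_{F,\mu}[R_T]}{\ln T}.
\]
Let $\kappa_m(F)$ be its infimum over algorithms that are No-regret on $\{F\}$ (\emph{known noise}). Let $\kappa_m^+(F)$ be its infimum over algorithms that are No-regret on $\cF$ (\emph{unknown noise}).
\end{defn}

\subsection{Complexity terms}
The \emph{tie measure} $\nu$ of $F$ is the law of $\bar F(Y)$, where $Y$ has density $f^2/\int f^2$. It describes the quantile, counted from the top, at which two equal items land when they nearly tie. Its density is proportional to $f(\bar F^{-1}(w))$.

For $1\le j<s$ let $B_{s,j}(w)=\binom{s-2}{j-1}w^{j-1}(1-w)^{s-1-j}$, and put $B_{s,0}=B_{s,s}=0$. For a finite signed measure $\lambda$ on $[0,1]$ define
\[
q_{s,j}(\lambda)=\int B_{s,j}\,d\lambda,\qquad
u_s(\lambda)=s(s-1)\big(q_{s,j}(\lambda)-q_{s,j-1}(\lambda)\big)_{j\in[s]} .
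\]
If one of $s$ equal items is given a small advantage $\Delta$, it takes position $j$ with probability $\frac1s(1+\Delta u_s(\nu)_j+o(\Delta))$. Positions after $\ell$ cannot be told apart. We therefore let $\cL_s$ be the space of vectors in $\R^s$ that are constant on those positions, and let $v_s(\lambda)$ be the orthogonal projection of $u_s(\lambda)$ onto $\cL_s$.

\begin{defn}[Value of feedback]
For $2\le K\le k$, let
\[
V_{K,m}(\lambda)=\max_{2\le s\le K}\|v_s(\lambda)\|^2,\qquad
V^+_{K,m}(\nu)=\inf_{\lambda\ge\nu}V_{K,m}(\lambda),
\]
where the infimum is over finite measures. The complexity terms of $F$ are
\[
H_m=\max_{2\le N\le n}\frac{N}{V_{N\wedge k,m}(\nu)},\qquad
H_m^+=\max_{2\le N\le n}\frac{N}{V^+_{N\wedge k,m}(\nu)}.
\]
\end{defn}

For large $n$ these are simply $n/V_{k,m}(\nu)$ and $n/V^+_{k,m}(\nu)$. The vector $v_s(\nu)$ is the classical locally most powerful rank score, and $V$ is a Fisher information \citep{HS67}. It serves as our benchmark. The new quantity is $V^+$.

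\section{Minimising Winner-regret with Unknown Noise}\label{sec:regret}

We give the lower bound first, and then an algorithm that attains it.

\subsection{Regret lower bound}

\begin{thm}[Regret lower bound]\label{thm:lb}
Fix $F\in\cF$. For every sufficiently small $\Delta>0$ there is a vector $\mu$ with $\Delta_{\min}=\Delta$ such that every algorithm that is No-regret on $\cF$ satisfies
\[
\liminf_{T\to\infty}\frac{\E_{F,\mu}[R_T]}{\ln T}\ge\frac{H_m^+}{10\,\Delta}.
\]
The same statement holds with $H_m$ in place of $H_m^+$ for algorithms that are No-regret on $\{F\}$.
\end{thm}

\noindent\textbf{Proof sketch.} In the true instance item $1$ has a small lead. Given $\lambda\ge\nu$, we build a noise law with two length scales. A tiny shift reproduces the true behaviour of item $1$, to first order and in all subsets. A unit shift makes another item the best, but perturbs its ranks according to $2\lambda$. The learner has to exclude this alternative for each item, and it does so at a rate limited by $V(\lambda)$. See Appendix~\ref{app:lb}. \hfill$\square$

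\begin{rem}
A larger $\lambda$ gives the hidden item a larger pairwise advantage, yet can make it harder to detect. The reason is that $u_s(\lambda)$ acts like a derivative of $\lambda$, and adding mass can make a measure smoother.
\end{rem}

\subsection{An order-optimal algorithm}
Our algorithm, \emph{Score-Elimination} (Appendix~\ref{app:alg}), rests on three ideas.

\textbf{(1). Positional scores.} It plays random subsets of the surviving items, awards points by position, and removes the items whose average score falls behind.

\textbf{(2). Scores that are safe under every law.} Each scoring rule has a polynomial that gives the expected gain from winning a near tie at quantile $w$. If this polynomial is positive, the best of a set of similar items has the highest expected score, whatever the noise. The scores themselves need not decrease with position. By convex duality, such rules attain $V^+$ up to a constant.

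\textbf{(3). A short pilot.} Each phase selects its rule from $O(\sqrt{\ln T})$ observations. All candidates are safe, so a poor selection costs time but does not endanger the best item.

\begin{thm}[Score-Elimination: regret bound]\label{thm:ub}
Score-Elimination takes only $n,k,m,T$ as input. For every $F\in\cF$ there is a constant $C_{F,n,k}$ such that, for every $\mu$,
\[
\limsup_{T\to\infty}\frac{\E_{F,\mu}[R_T]}{\ln T}\le\frac{C\,H_m^+}{\Delta_{\min}}+C_{F,n,k}.
\]
A variant that is given $F$ satisfies the same bound with $H_m$ in place of $H_m^+$.
\end{thm}

The proof is in Appendix~\ref{app:ub}. Together the two theorems determine both coefficients.

\begin{cor}\label{cor:main}
For every $F\in\cF$, $\kappa_m^+(F)\asymp H_m^+$ and $\kappa_m(F)\asymp H_m$.
\end{cor}

\section{The Limits of Top-$m$-ranking Feedback}\label{sec:limits}

\subsection{The price of not knowing the noise}\label{sec:price}

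\begin{thm}[Price of unknown noise]\label{thm:price}
For every $F\in\cF$ and every $K$, $V_{K,m}(\nu)\le(3m-2)\,V^+_{K,m}(\nu)$. For each $m$ there is a symmetric law $F$ with a smooth positive density such that
\[
\kappa_m(F)\asymp1+\frac n{m^2},\qquad \kappa_m^+(F)\asymp\frac nm .
\]
Moreover, $\sup_{F\in\cF}\kappa_m^+(F)/\kappa_m(F)\asymp\min\{m,n/m\}$.
\end{thm}

\noindent\textbf{Proof sketch.} The sequence $q_{s,j}(\nu)$ is a mixture of binomial laws, which limits its concavity. Summation by parts then bounds its differences by its size, and its size only grows when $\nu$ is replaced by $\lambda\ge\nu$. The example is a logistic law with about $\sqrt m$ ripples. An informed learner can exploit the ripples, but a dominating measure fills them in. See Appendix~\ref{app:price}. \hfill$\square$

\begin{rem}\label{rem:lc}
We have $V^+=V$ for winner feedback, and also for every log-concave noise law, including MNL and probit (Appendix~\ref{app:price}). A growing price thus needs both long rankings and noise that is not log-concave.
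\end{rem}

\subsection{The largest gain over winner feedback}\label{sec:gain}
We compare top-$m$ and winner feedback at the same $n$, $k$ and $F$. Both learners choose their subset sizes freely. Under MNL the ratio of their regret coefficients is of order $m$.

\begin{thm}[Largest gain from a ranking]\label{thm:gain}
Up to universal constant factors, the supremum of the gain over $F$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& Known noise: $\kappa_1/\kappa_m$ & Unknown noise: $\kappa_1^+/\kappa_m^+$\\
\midrule
All $F\in\cF$ & $n\wedge m^4$ & $n\wedge m^4$\\
Symmetric $F\in\cF$ & $n\wedge m^{5/2}$ & $n\wedge\big(m^2\ln(2m)\big)$\\
\bottomrule
\end{tabular}
\end{center}
Both entries of the second row are attained by $(1-\varepsilon)\mathcal N(0,1)+\varepsilon\,\mathcal N(0,\varepsilon^6)$, for every $\varepsilon>0$ that is small enough in terms of $k$.
\end{thm}

\noindent\textbf{Proof sketch.} Winner feedback on sets of size about $1/x$ has value at least of order $\nu([0,x])^2/x^4$. This limits the mass of $\nu$ at every scale, and the powers $4$ and $5/2$ follow by integrating bounds for point masses. For unknown noise, we hide each point mass inside a smooth bump that is $O(\sqrt{m\ln(2m)})$ times heavier. An explicit safe score shows that the logarithm cannot be removed. See Appendix~\ref{app:gain}. \hfill$\square$

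\begin{rem}
The gains in the second row are attained with sets of at most $m+1$ items. A ranking of such a set contains only $\binom{m+1}2$ pairwise comparisons, and they are dependent. For large $m$ it can nevertheless reduce regret by more than the factor $\binom{m+1}2$, even when the noise is symmetric, unimodal and unknown.
\end{rem}

\section{Conclusion and Future Work}
The factor $m$ can be gained under every noise law, known or not (see \eqref{eq:H} below), and Theorem~\ref{thm:gain} gives the most that can be gained beyond it. Several questions remain. Our bounds are asymptotic, and we have optimised neither the gap-independent term nor the running time. The alternative laws in the lower bound are rough, so a known smoothness bound may give rates between $H_m$ and $H_m^+$. We have also not treated the Top-$k$-regret of \citet{SG19}.

\appendix
\section*{Supplementary Material}

\section{Related Works}\label{app:related}
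The closest work is that of \citet{SG19,SG20}. Both papers break rankings into pairwise comparisons and gain a factor $m$. Their lower bounds concern MNL or the worst noise law, so they leave open what is possible under any other given law. Regret bounds under more general choice models are given by \citet{Agarwal20} and \citet{Akash26}. \citet{Alo26} learn a full ranking under unknown log-concave noise, with worst-case guarantees over that class.

For offline estimation from winners with known noise, \citet{VY17} showed that the value of a large subset depends on the noise and can be of order $k^2$ pairwise comparisons. Our comparison already grants this benefit to the learner with winner feedback. \citet{Heckel19} showed that parametric assumptions give at most logarithmic gains in active ranking from pairs. Theorem~\ref{thm:price} shows that, with ranking feedback, knowing the model can be worth a factor $m$.

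Optimal rank scores, and the efficiency of rank tests within blocks, are classical \citep{EN59,HS67,Sen68}. The known-noise halves of Theorems~\ref{thm:lb} and~\ref{thm:ub} translate those ideas to regret. In the classical theory the scores can be estimated without loss of efficiency, because the noise law stays fixed as the shift vanishes. A No-regret learner must also guard against laws that depend on the gap, which is the source of our lower bound.

We use the change-of-measure method of \citet{GL97} and \citet{GMS19}, and successive elimination \citep{ED06}. The comb in Appendix~\ref{app:lb} is modelled on the arithmetic-progression example of \citet{AY95}.

\section{Properties of Random Utility Models}

For $g\in\cL_s$ define the polynomial $P_g=s(s-1)\sum_{j<s}(g_j-g_{j+1})B_{s,j}$.

\begin{lem}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] $\langle g,v_s(\lambda)\rangle=\int P_g\,d\lambda$ for $g\in\cL_s$.
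\item[(ii)] $\|v_s(\delta_w)\|\le\|u_s(\delta_w)\|\le2s^2$. If $sw\ge8m$, then $\|v_s(\delta_w)\|\le2s^2e^{-sw/12}$.
\item[(iii)] Let $h$ be absolutely continuous on $[0,1]$, and let $W_j$ be the $j$th smallest of $s$ independent uniform variables. Then $u_s(h)_j=\E h'(W_j)+sh(0)\1(j=1)-sh(1)\1(j=s)$.
\item[(iv)] For a probability measure $\nu$, $V^+_{K,m}(\nu)\ge8(m\wedge(K-1))$ and $V_{2,m}(\nu)=8$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is summation by parts. For (ii), the entries of $u_s(\delta_w)$ have absolute sum at most $2s^2$. Those of $v_s(\delta_w)$ have absolute sum at most $2s^2\Pr(Z<\ell)$, where $Z\sim\mathrm{Bin}(s-2,w)$. If $sw\ge8m$, then $\E Z\ge\frac34sw\ge2\ell$, and Chernoff's bound gives $\Pr(Z<\ell)\le e^{-\E Z/8}$. For (iii), the density of $W_j$ has derivative $-s(s-1)(B_{s,j}-B_{s,j-1})$, and we integrate by parts.

For (iv), take $s=(m+1)\wedge K$ and $g_j=\frac{s+1}2-j$. Then $P_g=s(s-1)$ and $\|g\|^2=s(s^2-1)/12$. By (i), every $\lambda\ge\nu$ has $\|v_s(\lambda)\|^2\ge12s(s-1)/(s+1)\ge8(s-1)$. Finally, $v_2(\nu)=(2,-2)$.
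\end{proof}

Part (iv) gives, for every $F$,
\begin{equation}\label{eq:H}
\tfrac14\le H_m\le H_m^+\le\frac n{4m}.
\end{equation}

Let $X,X'$ be independent draws from $F$. For $t\ge0$ define
\[
\rho_t(\cdot)=\Pr\Big(\bar F\big(\tfrac{X+X'}2\big)\in\cdot\ ,\ 0<X-X'<t\Big),\qquad \rho_{-t}=-\rho_t,\qquad G(t)=|\rho_t| .
\]
Then $\Delta_i=G(\mu_{a^*}-\mu_i)$. For any real $t<t'$, exchanging $X$ and $X'$ shows that $\rho_{t'}-\rho_t$ is the corresponding measure for the event $t<X-X'<t'$. In particular it is nonnegative.

Put $\omega(d)=\sup_x(F(x+d)-F(x))$. Both $G$ and $\omega$ are nondecreasing, positive on $(0,\infty)$, and tend to $0$ at $0$. Also $\omega$ is subadditive, and $\omega(d)^2\le\Pr(|X-X'|\le d)=2G(d)$.

\begin{lem}\label{lem:local}
Fix $F\in\cF$. As $d\to0$, the measure $(\rho_{t'}-\rho_t)/\big((t'-t)\int f^2\big)$ tends to $\nu$ in total variation, uniformly over $-d\le t<t'\le d$.
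\end{lem}

\begin{proof}
The pair $(\frac{X+X'}2,X-X')$ has density $f(z+\frac y2)f(z-\frac y2)$. As $y\to0$ this tends to $f(z)^2$ in $L^1(dz)$, by Cauchy--Schwarz and the continuity of translation in $L^2$.
\end{proof}

A \emph{rule of size $K$} is a finitely supported random pair $(s,g)$ with $2\le s\le K$, $g\in\cL_s$ and $\|g\|\le1$. Its \emph{response} is $P=\E P_g$. By Lemma~\ref{lem:basic}(i,ii), $|P|\le2K^2$ on $[0,1]$. To play the rule on a set $A$ of $N\ge K$ items, draw $(s,g)$, play a uniformly random $s$-subset $S$ of $A$, and give item $i$ the score
\[
Y_i=(N-1)\,g_{\pos(i)}\,\1(i\in S).
\]
Here $\pos(i)$ is the position of $i$ in $S$. The score is observable because $g\in\cL_s$. The \emph{spread} of a set is the largest difference between two of its values $\mu_i$.

\begin{lem}\label{lem:cross}
\emph{(a)} If $S$ has $s\ge2$ items and spread at most $d$, then every full ranking $\sigma$ of $S$ has probability
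\[
\frac1{s!}+\frac1{(s-2)!}\sum_{j<s}q_{s,j}\big(\rho_{\mu_{\sigma_j}-\mu_{\sigma_{j+1}}}\big)+O\big(G(d)^{3/2}\big),
\]
where the implied constant depends only on $s$.

\emph{(b)} Play a rule of size $N\wedge k$ on a set $A$ of $N$ items with spread at most $d$. For $i,j\in A$ with $\mu_i\ge\mu_j$, let $\bar\rho=\frac1N\sum_{b\in A}(\rho_{\mu_i-\mu_b}-\rho_{\mu_j-\mu_b})$. Then
\[
\Big|\E Y_i-\E Y_j-\int P\,d\bar\rho\Big|\le6k^3\omega(d)\,|\bar\rho|,\qquad |\bar\rho|\ge\frac2NG(\mu_i-\mu_j).
\]
If $\omega(d)\le k^{-2}$, then $\E Y_i^2\le2N$ for every $i\in A$.
\end{lem}

\begin{proof}
Keep the noise fixed and raise $\mu_i$ from $x$ to $x'$, keeping the spread at most $d$. Item $i$ overtakes item $b$ on the event $x-\mu_b<X_b-X_i<x'-\mu_b$. Condition on $X_i,X_b$ in this event, and put $z=(X_i+X_b)/2$ and $w=\bar F(z)$. On this event $w$ is distributed according to $\rho_{x'-\mu_b}-\rho_{x-\mu_b}$, whose mass is at most $2G(d)$.

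Replace each other utility $U_e$ by $X_e+U_b-z$. The new utilities are i.i.d., and each exceeds $U_b$ with probability $w$. Each replacement is a shift of at most $2d$, so it changes the probability of lying in any given interval by at most $2\omega(d)$.

(a) Start with all $\mu_i$ equal to the smallest, and raise them one at a time. When $i=\sigma_j$ is raised, $\Pr(\sigma)$ gains the probability that $i$ overtakes $\sigma_{j+1}$ while $S\setminus\{i\}$ is ordered as in $\sigma$. It loses the same probability with $\sigma_{j-1}$ in place of $\sigma_{j+1}$. Terms with a missing neighbour are zero. After the replacements, the conditional probability of the required order is $B_{s,j}(w)/(s-2)!$ in the first case and $B_{s,j-1}(w)/(s-2)!$ in the second. Integrating over $w$ gives exactly the change in the displayed sum. Making the replacements one at a time shows that the error is $O(s\,\omega(d)G(d))$ per step, and $\omega(d)\le\sqrt{2G(d)}$.

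(b) Raise $\mu_i$ from the value $\mu_j$, at which $\E Y_i=\E Y_j$. When $i$ overtakes $b$ inside $S$, with $Z$ other items of $S$ above $b$, the score $Y_i$ gains $(N-1)(g_{Z+1}-g_{Z+2})$ and $Y_b$ loses the same amount. Given $s$, both items lie in $S$ with probability $\frac{s(s-1)}{N(N-1)}$. The conditional law of $Z$ is within total variation distance $2s\,\omega(d)$ of $\mathrm{Bin}(s-2,w)$, and $|g_{Z+1}-g_{Z+2}|\le\sqrt2$. So the expected gain is $P(w)/N$, up to an error of $6k^3\omega(d)/N$.

Now integrate over $w$ and sum over $b\ne i$, counting $b=j$ twice. The second count equals the term $b=i$ in $\bar\rho$, so the first inequality follows. The terms $b=i,j$ alone give the second. Finally, condition on $X_i$ and compare with equal values of $\mu$. Given $S\ni i$, each position has probability at most $1/s+s\,\omega(d)\le2/s$. Hence $\E Y_i^2\le(N-1)^2\cdot2/N$.
\end{proof}

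\section{Supplementary for Sec.~\ref{sec:regret}}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Let $N$ attain the maximum in $H_m^+$, and write $K=N\wedge k$ and $V^+=V^+_{K,m}(\nu)$. Choose $\lambda=\nu+\zeta$ with $\zeta\ge0$ and $V_{K,m}(\lambda)\le1.1V^+$. Fix an integer $M\ge2$, to be chosen later. Limits are taken as $\Delta\to0$ with $M$ fixed.

\medskip\noindent\textbf{True instance.} Choose $\epsilon$ with $G(\epsilon)=\Delta$. Set $\mu_1=\epsilon$, $\mu_2=\dots=\mu_N=0$, and $\mu_i=-M\epsilon$ for $i>N$. Then $\Delta_{\min}=\Delta$. By Lemma~\ref{lem:local}, $\rho_{x\epsilon}/\Delta\to x\nu$ for every fixed real $x$.

\medskip\noindent\textbf{Altered noise.} By Carath\'eodory's theorem there are points $w_1<\dots<w_I$ in $[0,1]$ and weights $a_l,b_l\ge0$ such that $\sum a_l\delta_{w_l}$ and $\sum b_l\delta_{w_l}$ have the same moments of degrees $0,\dots,k-2$ as $\nu$ and $\zeta$ respectively. Put $w_0=0$ and $w_{I+1}=1$. The law $F'$ consists of translates of the following blocks.
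\begin{itemize}
\item \emph{Comb} $l$, for $l\in[I]$, has mass $\sqrt{2Ma_l\Delta}$. Its shape is that of $J+\Delta\xi$, with $J$ uniform on $[M]$ and $\xi$ independently uniform on $[0,1]$.
\item \emph{Box} $l$, for $l\in[I]$, has mass $\sqrt{4b_l\Delta}$ and is uniform on an interval of length $\frac12$.
\item \emph{Filler} $l$, for $0\le l\le I$, takes the fraction $w_{l+1}-w_l$ of the remaining mass and is uniform on an interval of length $\Delta^{-2}$.
\end{itemize}
Place them from right to left in the order filler $0$, comb $1$, box $1$, filler $1$, comb $2$, and so on, with empty intervals of length $4M$ between them. Then $F'\in\cF$, and $\bar F'\to w_l$ uniformly on the interval spanned by comb $l$ and box $l$.

Let $\rho'_t$ be the measure $\rho_t$ for $F'$. For $t\le2M+1$, the event $0<X-X'<t$ requires both draws to lie in the same block, and the fillers contribute $o(\Delta)$. The table gives the probability of the event when both draws lie in one comb or one box. Its last column is the resulting limit of $\rho'_t/\Delta$, in the sense of moments of degree at most $k-2$.
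\begin{center}
\begin{tabular}{lccc}
\toprule
$t$ & comb & box & limit of $\rho'_t/\Delta$\\
\midrule
$\Delta$ & $1/(2M)$ & $O(\Delta)$ & $\nu$\\
$1-\Delta$ & $1/(2M)$ & $1/2$ & $2\lambda-\nu$\\
$1$ & $(2-1/M)/(2M)$ & $1/2$ & $2\lambda-\nu/M$\\
$[2M,2M+1]$ & $1/2$ & $1/2$ & $M\nu+2\zeta$\\
\bottomrule
\end{tabular}
\end{center}
For the comb entries, note that $J=J'$ with probability $1/M$, and then $X-X'$ is symmetric on $(-\Delta,\Delta)$. Also $J=J'+1$ with probability $(M-1)/M^2$, and then $X-X'$ is symmetric on $(1-\Delta,1+\Delta)$.

\medskip\noindent\textbf{Altered instances.} For $a\in\{2,\dots,N\}$, instance $a$ has noise $F'$ and values $\mu_a=1$, $\mu_1=\Delta$, $\mu_i=0$ for the other $i\le N$, and $\mu_i=-2M$ for $i>N$. Its best item is $a$. Passing from the true instance to instance $a$ changes the limit of $\rho_{\mu_i-\mu_j}/\Delta$ as follows:
\begin{itemize}
\item by $2\lambda$ for $(i,j)=(a,1)$, and by $2\lambda-\nu/M$ for $i=a$ and $j\in[N]\setminus\{1,a\}$;
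\item by $2\zeta$ or $2\zeta-\nu$ for $i\le N<j$;
\item not at all if $i,j\in[N]\setminus\{a\}$ or $i,j>N$.
\end{itemize}
Reversing a pair reverses the sign.

\medskip\noindent\textbf{Divergences.} Fix $S$ with $s\ge2$ items. In both instances all gaps are $O(\Delta)$ for fixed $M$, so the error in Lemma~\ref{lem:cross}(a) is $o(\Delta)$. Thus both laws of the full ranking tend to the uniform law, and
\[
\lim\frac{s!\,\big(\Pr^a(\sigma)-\Pr(\sigma)\big)}{\Delta}=
\begin{cases}
0&\text{if }S\subseteq[N]\setminus\{a\},\\
2u_s(\lambda)_{\pos(a)}+O(1/M)&\text{if }a\in S\subseteq[N],\\
O(1)&\text{otherwise.}
\end{cases}
\]
From here on the implied constants may depend on $n,k,\lambda$, but not on $M$. Averaging over the rankings that give the same feedback turns $u_s$ into $v_s$. Let $\KL_S^a$ be the divergence of the true feedback law from its law in instance $a$. Since $\KL\le\chi^2$, the upper limit of $\KL^a_S/\Delta^2$ in the three cases is at most $0$, $4\|v_s(\lambda)\|^2/s+O(1/M)$ and $O(1)$.

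If $S\subseteq[N]$, then $r(S)=|S\setminus\{1\}|\Delta/s$. Otherwise $\liminf r(S)/\Delta\ge M/k$. In either case
\[
\limsup\ \frac{\sum_{a=2}^N\KL_S^a}{\Delta\,r(S)}\le4V_{K,m}(\lambda)+O(1/M).
\]
Choose $M$ large and then $\Delta$ small. As singletons have zero divergence, every playable $S$ then satisfies
\begin{equation}\label{eq:kl}
\sum_{a=2}^N\KL_S^a\le5V^+\Delta\,r(S).
\end{equation}

\noindent\textbf{Change of measure.} Let $T_S$ be the number of plays of $S$. \citet{GMS19} show that $\sum_S\E[T_S]\,\KL^a_S\ge\mathrm{kl}(\E Z,\E^aZ)$ for every $[0,1]$-valued function $Z$ of the history, where $\mathrm{kl}$ is the Bernoulli divergence. Take $Z=T_{\{1\}}/T$. The No-regret property gives $\E Z\to1$ and $\E^aZ=o(T^{\alpha-1})$ for all $\alpha>0$. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, the right side is at least $(1-o(1))\ln T$. Summing over $a$ and using \eqref{eq:kl},
\[
\liminf_{T\to\infty}\frac{\E[R_T]}{\ln T}\ge\frac{N-1}{5V^+\Delta}\ge\frac{H_m^+}{10\Delta}.
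\]

For known noise, let $N$ attain $H_m$. Form instance $a$ by keeping $F$ and raising only $\mu_a$, to $2\epsilon$. The limit changes by $2\nu$ for the pairs $(a,j)$, and not at all for pairs without $a$. The rest of the proof applies with $\lambda=\nu$ and with $V_{K,m}(\nu)$ in place of $V^+$. \qed

\subsection{The algorithm}\label{app:alg}
Call a rule \emph{safe} if its response satisfies $P\ge\sqrt2$ on $[0,1]$. Its \emph{efficacy} at $\nu$ is $\beta=\int P\,d\nu$.

\begin{lem}\label{lem:dual}
For each $K$ there is a finite set $\cD_K$ of safe rules of size $K$ such that, for every probability measure $\nu$, some rule in $\cD_K$ has efficacy at least $\frac12V^+_{K,m}(\nu)^{1/2}$.
\end{lem}

\begin{proof}
Write $V^+=V^+_{K,m}(\nu)$, and give $\prod_{s=2}^K\cL_s$ the norm $\max_s\|\cdot\|$. The convex set $\{(v_s(\lambda))_s:\lambda\ge\nu\}$ misses the open ball of radius $\sqrt{V^+}$ about the origin. By separation there are $y_s\in\cL_s$ with $\sum_s\|y_s\|=1$ and $\sum_s\langle y_s,v_s(\lambda)\rangle\ge\sqrt{V^+}$ for all $\lambda\ge\nu$.

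Consider the rule that draws $(s,y_s/\|y_s\|)$ with probability $\|y_s\|$. It has $\int P\,d\lambda\ge\sqrt{V^+}$ for all $\lambda\ge\nu$. Taking $\lambda=\nu+t\delta_w$ with $t\to\infty$ shows that $P\ge0$. Mix this rule equally with the rule $s=2$, $g=(1,-1)/\sqrt2$, whose response is $2\sqrt2$. The mixture is safe and has efficacy at least $\frac12\sqrt{V^+}+\sqrt2$.

The responses of safe rules form a bounded set of polynomials of degree at most $K-2$. It therefore suffices to let $\cD_K$ be a finite $\sqrt2$-net for them in the supremum norm.
\end{proof}

\noindent\textbf{Score-Elimination.} Put $L=\ln(8nT^2)$, $\eta=1/(6k^3)$ and $\vartheta=\eta^2/8$. A \emph{match} consists of $\lceil2L/\vartheta^2\rceil$ plays of a pair. The procedure is cut off at round $T$.
\begin{enumerate}
\item \textbf{Screening.} Make item $1$ the champion. Each other item in turn plays a match with the champion, and replaces it on winning a fraction greater than $(1+\vartheta)/2$. Then each other item plays a new match with the final champion. Let $A$ consist of the champion and the items that win a fraction of at least $(1-\vartheta)/2$.
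\item For phases $r=1,2,\dots$, while $N=|A|\ge2$:
\begin{enumerate}
\item \textbf{Pilot.} Play each rule of $\cD_{N\wedge k}$ on $A$, and each pair in $A$, $\lceil\sqrt L\rceil$ times. For each rule let $\hat\Gamma$ be the largest minus the smallest average score. Let $\hat D$ be the largest pairwise winning frequency minus $\frac12$. Select the rule with the largest $\hat\Gamma$. Let $\hat\beta$ be its ratio $\hat\Gamma/\hat D$, clipped to $[\frac14,8k^2]$, or $1$ if $\hat D=0$.
\item \textbf{Elimination.} Put $x_r=1\wedge(\hat\beta2^{-r})$. Play the selected rule $t_r=\lceil6NL/x_r^2\rceil$ times. Remove the items whose average score over these plays is more than $2x_r$ below the largest.
\end{enumerate}
\item Play the remaining item alone.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
\textbf{Screening.} By Hoeffding's inequality, each match frequency is within $\vartheta/2$ of its mean, except with probability $2e^{-L}$. Suppose that all are. Then the champion only improves, its final gap is at most $\vartheta$, and $a^*\in A$. The champion's advantage over each member of $A$ is also at most $\vartheta$. By subadditivity, the spread $d$ of $A$ satisfies $\omega(d)\le2\sqrt{2\vartheta}=\eta$.

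\medskip\noindent\textbf{Safety.} Lemma~\ref{lem:cross}(b) now shows that, under every safe rule, expected scores are ordered like the $\mu_i$. It also gives $\E Y_j^2\le2N$ and, while $a^*\in A$,
\begin{equation}\label{eq:safe}
\E Y_{a^*}-\E Y_j\ge(\sqrt2-1)\frac{2\Delta_j}N\ge\frac{0.8\,\Delta_j}{n}.
\end{equation}
Since $|Y_j|\le N$, Bernstein's inequality puts each average in step 2(b) within $x_r$ of its mean, except with probability $2\exp(-t_rx_r^2/(6N))\le2e^{-L}$. Let $\mathcal G$ be the event that all matches, and all these averages in the first $T$ phases, are accurate. Its complement has probability at most $(4n+2nT)e^{-L}\le1/T$, and adds at most $1$ to the expected regret.

On $\mathcal G$ the best item is never removed, and each survivor $j$ of phase $r$ has
\begin{equation}\label{eq:surv}
\E Y_{a^*}-\E Y_j\le4x_r .
\end{equation}
By \eqref{eq:safe} this gives $\Delta_j\le40nk^22^{-r}$. So, whatever the pilots return, the number of phases on $\mathcal G$ is bounded independently of $T$, and the regret is $O(L)$ for the fixed instance.

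\medskip\noindent\textbf{Efficiency.} The last bound on $\Delta_j$ makes the spread of $A$ tend to zero with $r$, uniformly in $\mu$. Lemmas~\ref{lem:local} and~\ref{lem:cross}(b) therefore give an $r_1$, depending only on $F,n,k$, such that on $\mathcal G$
\begin{equation}\label{eq:eff}
\tfrac12\beta\Delta_j\le\E Y_{a^*}-\E Y_j\le2\beta\Delta_j\qquad(j\in A)
\end{equation}
for every safe rule and every phase $r>r_1$. Here we used $|P|\le2k^2$ and $\beta\ge\sqrt2$.

The population values of $\hat\Gamma$ and $\hat D$ are $\E Y_{a^*}-\E Y_j$ and $\Delta_j$ for the worst $j\in A$. Both are positive, and there are finitely many rules and sets. By the law of large numbers, outside a part of $\mathcal G$ of probability $o(1)$, every ratio $\hat\Gamma/\hat D$ is within a factor $2$ of its population value. The exceptional part adds $o(L)$ to the expected regret.

Elsewhere on $\mathcal G$, in phases $r>r_1$, each ratio is within a factor $4$ of the efficacy of its rule, and no clipping occurs. By Lemma~\ref{lem:dual}, the selected rule has $\frac18V^+_{N\wedge k,m}(\nu)^{1/2}\le\hat\beta\le4\beta$. Hence $t_r\le7L(n+64\cdot4^rH_m^+)$. By \eqref{eq:surv} and \eqref{eq:eff}, the survivors have $\Delta_j\le32\cdot2^{-r}$.

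A phase $r\ge r_1+2$ thus has regret at most $64\cdot2^{-r}$ per round, and takes place only if $2^r\le64/\Delta_{\min}$. Summing the geometric series, these elimination steps cost at most $CL(n+H_m^+/\Delta_{\min})$. Screening and the earlier phases cost at most $C_{F,n,k}L$, and the pilots cost $O(\sqrt L)$. Since $L\sim2\ln T$, the bound follows.

\medskip\noindent\textbf{Known noise.} Omit the pilot. Use $g=v_s(\nu)/\|v_s(\nu)\|$ for the best $s\le N\wedge k$, and put $\hat\beta=\beta=V_{N\wedge k,m}(\nu)^{1/2}$. Choose $\eta$ so small, depending on $F$ and $k$, that \eqref{eq:eff} holds for these rules from the first phase. Then \eqref{eq:eff} protects the best item, and the same summation gives the bound with $H_m$. \qed

\section{Supplementary for Sec.~\ref{sec:limits}}
By Corollary~\ref{cor:main}, we may work with $H_m,H_m^+$ in place of $\kappa_m,\kappa_m^+$.

\subsection{Proof of Theorem~\ref{thm:price} and Remark~\ref{rem:lc}}\label{app:price}
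\textbf{The inequality.} Fix $s$ and $\lambda\ge\nu$. Write $q_j=q_{s,j}(\nu)$ and $E=\|v_s(\lambda)\|^2/(s(s-1))^2$. For $j\le\ell$, the first $j$ entries of $v_s(\lambda)$ sum to $s(s-1)q_{s,j}(\lambda)$, and the others sum to its negative. Since $0\le q_j\le q_{s,j}(\lambda)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
q_j^2\Big(\frac1j+\frac1{s-j}\Big)\le E .
\end{equation}
For $1\le j<\ell$, Cauchy--Schwarz under $\nu$ gives $q_{j-1}q_{j+1}\ge(1-\frac1j)(1-\frac1{s-j})q_j^2$. By the AM--GM inequality, $2q_j-q_{j-1}-q_{j+1}\le2q_j(\frac1j+\frac1{s-j})$. Summing by parts and using \eqref{eq:cs},
\begin{align*}
\frac{\|v_s(\nu)\|^2}{(s(s-1))^2}
&=\sum_{j\le\ell}(q_j-q_{j-1})^2+\frac{q_\ell^2}{s-\ell}\\
&=\sum_{j<\ell}q_j(2q_j-q_{j-1}-q_{j+1})+q_\ell(q_\ell-q_{\ell-1})+\frac{q_\ell^2}{s-\ell}
\ \le\ 2(\ell-1)E+\ell E .
\end{align*}
This proves $V\le(3m-2)V^+$. With \eqref{eq:H}, it gives $H_m^+/H_m\le\min\{3m,n/m\}$.

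\medskip\noindent\textbf{The example.} Let $\tau(w)=w(1-w)$. For an integer $J\ge1$ let
\[
h(w)=c_J\,\tau(w)\,(2+\cos2\pi Jw),
\]
where $c_J\in[2,6]$ makes $\int h=1$. Define $F$ by $\bar F^{-1}(w)=\int_w^{1/2}dz/h(z)$. Its density $f=h(\bar F)$ is smooth, positive and symmetric, and its tie measure is $h$.

By Lemma~\ref{lem:basic}(iii), the entries of $u_s(\tau)$ lie in $[-1,1]$. They sum to zero, so the last $s-\ell$ entries of $v_s(\tau)$, which are equal, have absolute sum at most $\ell$. Hence $V_{K,m}(\tau)\le2m$. As $h\le18\tau$, we get $V^+_{K,m}(h)\le648m$. With \eqref{eq:H}, $H_m^+\asymp n/m$.

Next take $s=m+1$. We have $\sup|h''|\le CJ^2$, and $\int(h')^2\ge cJ^2$ for large $J$. Also $\mathrm{Var}(W_j)\le1/(4s)$, and a uniformly chosen $W_j$ is uniform on $[0,1]$. Therefore
\[
\frac{\|v_s(h)\|^2}{s}=\int(h')^2-\frac1s\sum_j\mathrm{Var}\big(h'(W_j)\big)\ge cJ^2-\frac{CJ^4}{s}.
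\]
For large $m$, let $J$ be the integer part of a small constant times $\sqrt m$. Then $V_{K,m}(h)\ge cm^2$ for all $K>m$. For bounded $m$ the same holds with $J=1$, by Lemma~\ref{lem:basic}(iv). That lemma also bounds the terms $N\le m$ in $H_m$ by $\frac14$, so $H_m\le C(1+n/m^2)$. The reverse bound follows from $H_m\ge\max\{\frac14,H_m^+/(3m)\}$. Thus $H_m^+/H_m\asymp\min\{m,n/m\}$ for this law.

\medskip\noindent\textbf{Remark~\ref{rem:lc}.} For $m=1$ the inequality gives $V=V^+$. If $f$ is log-concave, the function $f(\bar F^{-1}(w))$ is concave, because its derivative is $-(\ln f)'(\bar F^{-1}(w))$. By Lemma~\ref{lem:basic}(iii), $g=v_s(\nu)$ then has nonincreasing entries, so $P_g\ge0$. Hence $\langle g,v_s(\lambda)\rangle\ge\|g\|^2$, and so $\|v_s(\lambda)\|\ge\|v_s(\nu)\|$, for all $\lambda\ge\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
We bound the value of a ranking in terms of the value of winners, construct the score needed for the logarithm, and then combine the two.

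\begin{lem}\label{lem:upper}
For every $F\in\cF$ and $K$, $V_{K,m}(\nu)\le Cm^4V_{K,1}(\nu)$. If $F$ is symmetric, then
\[
V_{K,m}(\nu)\le Cm^{5/2}\,V_{K,1}(\nu),\qquad V^+_{K,m}(\nu)\le Cm^2\ln(2m)\,V_{K,1}(\nu).
\]
\end{lem}

\begin{proof}
\textbf{Step 1: mass at each scale.} Let $\Lambda=V_{K,1}(\nu)^{1/2}\ge\sqrt8$. For $1/K\le x\le\frac12$ and $s=\lfloor1/x\rfloor$,
\[
\Lambda\ge s(s-1)\int(1-w)^{s-2}\,d\nu\ge\frac{\nu([0,x])}{8ex^2}.
\]
So $\nu([0,x])\le C\Lambda x^2$ for all $x\ge1/K$, the case $x>\frac12$ being trivial. Now fix $s\le K$ and split into dyadic ranges of $sw$. For $\alpha\in\{0,\frac34,\frac32\}$ we obtain
\begin{equation}\label{eq:dyadic}
\int_{sw\le16m}\frac{s^2\,d\nu}{(1+sw)^\alpha}\le C\Lambda m^{2-\alpha},\qquad \int s^2e^{-sw/24}\,d\nu\le C\Lambda .
\end{equation}
Since $\|v_s(\nu)\|\le\int\|v_s(\delta_w)\|\,d\nu$, Lemma~\ref{lem:basic}(ii) and $\alpha=0$ prove the first claim.

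\textbf{Step 2: reduction to point masses.} Let $F$ be symmetric, so that $\nu$ is invariant under $w\mapsto1-w$. Suppose that for each $w\in(0,\frac12]$ we have a measure $\lambda_w\ge\delta_w$ on $[w/2,3w/2]$, measurable in $w$, such that
\begin{equation}\label{eq:hyp}
|\lambda_w|\le b,\qquad \|u_s(\lambda_w)\|\le\frac{b\,s^2}{(1+sw)^\alpha}\quad\text{whenever }sw\le16m .
\end{equation}
For $w>\frac12$ let $\lambda_w$ be the reflection of $\lambda_{1-w}$. Put $\lambda=\int\lambda_w\,d\nu(w)\ge\nu$. We claim that
\begin{equation}\label{eq:claim}
\|v_s(\lambda)\|\le Cb\,m^{2-\alpha}\Lambda\qquad\text{for all }s\le K.
\end{equation}
For $w\le\frac12$ and $sw>16m$, Lemma~\ref{lem:basic}(ii) gives $\|v_s(\lambda_w)\|\le2bs^2e^{-sw/24}$. So \eqref{eq:dyadic} and \eqref{eq:hyp} bound the contribution of $w\le\frac12$. If $s\le32m$, they also bound that of $w>\frac12$, because $s(1-w)\le16m$ and reflection preserves both $\nu$ and $\|u_s\|$. If $s>32m$ and $w>\frac12$, then $\lambda_w$ is supported in $[\frac14,1]$, so $\|v_s(\lambda_w)\|\le2bs^2e^{-s/48}\le Cb$. This proves \eqref{eq:claim}.

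\textbf{Step 3: known noise.} Parseval's identity for the binomial law gives
\begin{equation}\label{eq:parseval}
\|u_s(\delta_w)\|^2=\frac{s^2(s-1)^2}{2\pi}\int_{-\pi}^{\pi}4\sin^2\tfrac t2\,\big(1-4w(1-w)\sin^2\tfrac t2\big)^{s-2}\,dt .
\end{equation}
For $w\le\frac12$ the integrand is at most $t^2e^{-c(s-2)wt^2}$, so the right side is at most $Cs^4(1+sw)^{-3/2}$. Thus \eqref{eq:hyp} holds with $\lambda_w=\delta_w$, $b=C$ and $\alpha=\frac34$. Here $\lambda=\nu$, and \eqref{eq:claim} is the second claim.

\textbf{Step 4: unknown noise.} Let $p_j$ be the Legendre polynomials and $\chi_r(x)=\sum_{j=0}^r(j+\frac12)p_j(0)p_j(x)$. Then $\int_{-1}^1\chi_rQ=Q(0)$ for polynomials $Q$ of degree at most $r$. Also $|\chi_r|\le Cr$ on $[-1,1]$ for $r\ge1$. For $|x|\le\frac12$ this follows from the bound $|p_j(x)|\le(1-x^2)^{-1/4}\sqrt{2/(\pi j)}$, $j\ge1$ \citep[Thm.~7.3.3]{Szego}. For $|x|>\frac12$ it follows from $|p_j|\le1$ and the Christoffel--Darboux formula $\chi_r(x)=\frac{r+1}{2x}\big(p_{r+1}(x)p_r(0)-p_r(x)p_{r+1}(0)\big)$.

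Fix $w\in(0,\frac12]$ and put
\[
r=\lceil20\ln(2m)\rceil,\qquad d=\frac w4\sqrt{\frac{\ln(2m)}m}\le\frac w4,\qquad
\psi_w(z)=\frac1d\,\chi_r\Big(\frac{z-w}d\Big)\1(|z-w|\le d).
\]
Then $|\psi_w|\le b_0/w$ with $b_0=C\sqrt{m\ln(2m)}$. Let $\tau_w$ be the trapezoid that equals $1/w$ on $[3w/4,5w/4]$ and falls linearly to zero at $w/2$ and $3w/2$. Define
\[
\lambda_w=(\delta_w-\psi_w)+b_0\tau_w\ \ge\ \delta_w .
\]
Since $\int\psi_w=1$, its mass is at most $b_0$. Lemma~\ref{lem:basic}(ii) gives $\|u_s(\tau_w)\|\le2s^2$. Lemma~\ref{lem:basic}(iii) and Jensen's inequality give $\|u_s(\tau_w)\|^2\le s\int(\tau_w')^2=8s/w^3$. Hence $\|u_s(\tau_w)\|\le Cs^2(1+sw)^{-3/2}$.

It remains to show that $\delta_w-\psi_w$ is nearly invisible when $sw\le16m$. The map $z\mapsto u_s(\delta_z)$ is a vector polynomial, whose norm at complex $z$ is at most $2s^2(|z|+|1-z|)^{s-2}$. On the disc $|z-w|\le2d$, both $\mathrm{Re}\,z$ and $1-\mathrm{Re}\,z$ are at least $w/2$. So $|z|+|1-z|\le1+8d^2/w$ there, and the norm is at most $2s^2(2m)^8$.

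By Cauchy's estimates, the Taylor polynomial of degree $r$ at $w$ has error at most $2s^2(2m)^82^{-r}$ on $[w-d,w+d]$. The measure $\delta_w-\psi_w$ annihilates this polynomial, and $\int|\psi_w|\le Cr$. Therefore
\[
\|u_s(\delta_w-\psi_w)\|\le Cr\,s^2(2m)^82^{-r}\le Cs^2m^{-3/2}\le Cs^2(1+sw)^{-3/2}.
\]
So \eqref{eq:hyp} holds with $b=Cb_0$ and $\alpha=\frac32$, and \eqref{eq:claim} gives the third claim.
\end{proof}

\begin{lem}\label{lem:score}
Let $s=4t$ with $t\ge2$ an integer, and suppose that $s\le m+1$. There is $g\in\R^s$ with $P_g\ge0$ on $[0,1]$, $P_g(\frac12)=s(s-1)$ and $\|g\|^2\le Cs^2/\ln s$.
\end{lem}

\begin{proof}
We obtain $g$ from an unbiased estimator of a nonnegative, sharply peaked polynomial. Take $s-2$ independent signs, each equal to $+1$ with probability $w$. Let $Z$ count the plus signs, and put $y=2w-1$. Divide the signs into two groups of $t-1$ signs and $t$ pairs $(\xi_l,\xi_l')$. Let $\Omega=\sqrt{(\ln t)/(8t)}\le1$. For each group form
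\[
\hat Q=\frac1{2\Omega}\int_{-\Omega}^{\Omega}\prod_{\xi\text{ in the group}}(1+\mathrm ix\xi)\,dx,
\qquad\text{whose mean is}\qquad Q(y)=\frac{\mathrm{Im}\,(1+\mathrm i\Omega y)^t}{t\Omega y}.
\]
Each $\hat Q$ is real, and $|\hat Q|\le(1+\Omega^2)^{t/2}\le t^{1/16}$. Also $Q(0)=1$ and $Q(y)^2\le(1+\Omega^2y^2)^t\min\{1,(t\Omega y)^{-2}\}$. The statistic $\hat p=\hat Q_1\hat Q_2\prod_{l=1}^t(1-\xi_l\xi_l')$ therefore has mean $p(w)=Q(y)^2(1-y^2)^t$, where
\[
p(\tfrac12)=1,\qquad 0\le p(w)\le\min\{1,(t\Omega y)^{-2}\},\qquad \int_0^1p\le\frac2{t\Omega}.
\]
Let $\gamma_z=\E[\hat p\mid Z=z]$, which does not depend on $w$. Define $g_j=\sum_{z\ge j-1}\gamma_z$. Then $P_g=s(s-1)p$.

To bound $\|g\|$, draw $w$ uniformly from $[0,1]$, so that $Z$ is uniform on $\{0,\dots,s-2\}$. Put $z_0=2t-1$. When $\hat p\ne0$ every pair cancels, so $2(Z-z_0)$ is the sum of the signs in the two groups. Given $w$, that sum has expected absolute value at most $2t|y|+\sqrt{2t}$. Consequently
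\begin{gather*}
0\le\sum_z\gamma_z\le\frac8\Omega,\qquad
\sum_z|\gamma_z|\le4t^{9/8}\int_0^1(1-y^2)^t\,dw\le Ct^{5/8},\\
\sum_z|\gamma_z|\,|z-z_0|\le4t^{9/8}\int_0^1(1-y^2)^t\big(2t|y|+\sqrt{2t}\big)\,dw\le Ct^{9/8}.
\end{gather*}
Compare $g$ with the step $g^0_j=\1(j-1\le z_0)\sum_z\gamma_z$. The first bound gives $\|g^0\|^2\le Ct^2/\ln t$. The second bounds the largest absolute entry of $g-g^0$, and the third bounds the sum of its absolute entries. So $\|g-g^0\|^2\le Ct^{7/4}\le Ct^2/\ln t$.
\end{proof}

\noindent\textbf{Completing the proof.} Let $\phi(m)$ be $m^4$, $m^{5/2}$ or $m^2\ln(2m)$, according to the entry of the table. Recall that $H_1^+=H_1$. Lemma~\ref{lem:upper}, applied to each $K=N\wedge k$, bounds the gain by $C\phi(m)$. For the upper right entry we also use $V^+\le V$. Inequality \eqref{eq:H} bounds the gain by $Cn$.

For the first row of examples, mix the uniform laws on $[0,1]$ and $[-\varepsilon^3,0]$ with weights $1-\varepsilon$ and $\varepsilon$. For the second row, take the stated Gaussian mixture. In both cases the narrow component has squared $L^2$ norm of order $1/\varepsilon$, while that of the wide component stays bounded. So, as $\varepsilon\to0$, the tie measure converges weakly to $\delta_1$ in the first case and to $\delta_{1/2}$ in the second.

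The functional $V_{K,m}$ is weakly continuous, and $V_{K,1}(\delta_w)=\max_{s\le K}s^3(s-1)(1-w)^{2(s-2)}\le C$ for $w\in\{\frac12,1\}$. Hence $H_1\ge cn$ for small $\varepsilon$.

Put $s_0=(m+1)\wedge K$. If $s\le s_0$ and $g\in\R^s$ has $P_g\ge0$, then Lemma~\ref{lem:basic}(i) gives $V^+_{K,m}(\nu)\ge(\int P_g\,d\nu)^2/\|g\|^2$. For small $\varepsilon$ we obtain the following bounds, for all $K\le k$.
\begin{itemize}
\item For the uniform mixture, $g=(0,\dots,0,-1)\in\R^{s_0}$ has $P_g(w)=s_0(s_0-1)w^{s_0-2}$. So $V_{K,m}\ge V^+_{K,m}\ge cs_0^4$.
\item For the Gaussian mixture, restrict the integral in \eqref{eq:parseval}, at $w=\frac12$ and $s=s_0$, to $|t|\le s_0^{-1/2}$. This gives $V_{K,m}\ge cs_0^{5/2}$.
\item For the Gaussian mixture, apply Lemma~\ref{lem:score} to the largest multiple of $4$ not exceeding $s_0$. This gives $V^+_{K,m}\ge cs_0^2\ln s_0$. For $s_0<8$ use Lemma~\ref{lem:basic}(iv) instead.
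\end{itemize}
In each case the relevant complexity term, $H_m$ or $H_m^+$, is at most
\[
C\max_{2\le N\le n}\frac{N}{\phi(m\wedge(N-1))}\le C\max\Big\{1,\frac n{\phi(m)}\Big\}.
\]
The gain is therefore at least $c\,(n\wedge\phi(m))$. \qed

\end{document}
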